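# Self-Thinning in the Stochastic Growth-Interaction Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic growth-interaction process with Cox–Ingersoll–Ross marks, area interaction and competitive death, and ask how fast competition alone thins an even-aged stand. In dimension $d$ we prove that the number of survivors at time $t$ in a ball of radius $t$ has bounded moments of all orders, however many trees were planted and wherever they stand. For a uniformly planted stand we prove the converse: gaps between survivors have size at most of order $t$, and mean radii are of order $t$. Hence, from the time the crowns meet until the carrying capacity or the size of the plot is felt, the density of survivors is of exact order $t^{-d}$. In the plane, mean tree volume is then comparable to density raised to the power $-3/2$, which is Yoda's self-thinning law. The results hold for every interaction strength and every positive noise level satisfying Feller's condition. No mean-field approximation is made.

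## 1 Introduction

The growth-interaction (GI) process of Renshaw and Särkkä [10, 13] describes a forest stand by discs with fixed centres, whose radii solve a system of differential equations. Each equation has a growth term and a competition term. A standard choice for the latter is the area interaction [5, 13], under which a tree is slowed in proportion to the fractions of its zone of influence that its neighbours cover.

Cronie [4] introduced a stochastic version, the SGI-process, in which the radii carry the square-root noise of the Cox–Ingersoll–Ross (CIR) process. He developed likelihood inference for the case without interaction, where trees die after independent exponential times. At the end of that paper he proposed to restore the interaction and to let a tree suffer a *competitive death* when its radius reaches zero.

With this addition mortality is no longer a parameter, since the growth equations determine it. We therefore ask: *if a cohort is exposed to competition alone, how many trees are left at time $t$, and how large are they?* The particular ingredients of [4] suggest that there is a clean answer. Among all power-law diffusion coefficients, the square root is the only one that shares a scaling symmetry with linear growth and area interaction (Section 2.2).

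The empirical answer is the self-thinning law of Yoda et al. [15]: in a crowded even-aged stand, mean plant mass is roughly proportional to density to the power $-3/2$. As the review [12] points out, many derivations assume that a fixed total crown area stays fully allocated. Triadis, McKibbin and Baeumer [14] impose a resource constraint on a size-structured equation, and the continuum theory of [6] prescribes a density-dependent canopy mortality. Adler [1] obtained the pattern from a model of local competition, by simulation and approximation. On the rigorous side, Campillo and Joannides [3] studied a model in which the same overlap ratio enters a death rate, and derived its large-population limit. We know of no proof of the law for a spatially explicit stochastic model in which deaths arise from the growth dynamics.

We give such a proof for the SGI-process. Theorem 4.1 bounds the number of survivors uniformly over all initial patterns. It is a statement of "coming down from infinity", as known for coalescing Brownian motions [2], although here the particles do not move and there is no killing rate. Theorem 4.2 shows that competition cannot clear large regions. It plays the role of the coarsening bounds of Kohn and Otto [8], whose method gives one-sided, time-averaged estimates for gradient flows. Theorem 4.3 gives two-sided bounds at each fixed time. In particular, the total crown area per unit ground area is proved, rather than assumed, to stay of order one.

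The difficulty lies with the small trees. Crowding limits the number of large trees, but tiny trees occupy no room, and under Feller's condition they cannot die on their own. We must exclude that their neighbours hold them at a small size without killing them. This is done by an induction over spatial scales.

Section 2 defines the process and Section 3 states three properties of the marks. The main results are in Section 4 and are discussed in Section 5. All proofs are in the Appendix.

## 2 The SGI-process with competitive death

We write $\nu$ for Lebesgue measure on $\mathbb R^d$, $d\ge1$, and $B_x[r]$ for the closed ball with centre $x$ and radius $r$.

### 2.1 Definition

At time $0$ there are $N<\infty$ trees, with distinct locations $X_1,\dots,X_N\in\mathbb R^d$ and radii $M_i(0)=M_i^0>0$. There are no later arrivals and no natural deaths. The *zone* of a living tree is $Z_i(t)=B_{X_i}[M_i(t)]$, and a dead tree has an empty zone. A constant factor between the mark and the zone radius can be absorbed in the spatial unit.

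Up to its death time $\zeta_i=\inf\{t:M_i(t)=0\}$, the radius of tree $i$ satisfies

$$
dM_i=b_i\,dt+\sigma\sqrt{M_i}\,dW_i,\qquad b_i=\lambda\Big(1-\frac{M_i}{K}\Big)-cS_i,\qquad S_i=\sum_{j\ne i}\frac{\nu(Z_i\cap Z_j)}{\nu(Z_i)}. \tag{2.1}
$$

Afterwards $M_i=0$. The $W_i$ are independent Brownian motions in a filtration $(\mathcal F_t)$ satisfying the usual conditions. We assume $\lambda,c,\sigma>0$, $K\in(0,\infty]$ and, as in [4], Feller's condition $2\lambda\ge\sigma^2$. Note that $S_i$ is the average over $Z_i$ of the number of other zones covering a point.

The coefficients are locally Lipschitz in the positive radii and have at most linear growth. Hence (2.1) has a unique strong solution up to the first death, after which it is restarted with the survivors. We let $\Omega(t)$ be the set of living trees and $N(t)=|\Omega(t)|$. The number of living trees located in a set $A$ is $N(t,A)$.

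Let $m\ge1$ be the integer determined by

$$
\lambda-cm<\sigma^2/2\le\lambda-c(m-1). \tag{2.2}
$$

This is the number of zones that must cover a tree before Feller's condition fails for it.

Throughout, $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, it depends only on $d,\lambda,c,\sigma$, and on a moment order when this appears as a subscript.

### 2.2 Scaling

The ratios in $S_i$ are invariant under dilations. For $t>0$, the locations $X_i/t$ and the radii $u\mapsto M_i(tu)/t$ therefore solve (2.1) with the same $\lambda,c,\sigma$ and with $K/t$ in place of $K$. With a diffusion coefficient $\sigma M^\gamma$, the parameter $\sigma$ would instead become $\sigma t^{\gamma-1/2}$.

Scaling alone does not determine the thinning rate. The initial spacing $t_0$ is a further length, so every law of the form $t^{-d}(t/t_0)^\alpha$ is compatible with it. For instance, the model with $c=0$ has the same symmetry and no deaths.

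## 3 Properties of the marks

In this section the initial state is deterministic. The first lemma says that a tree can only die inside the zone of a survivor.

**Lemma 3.1.** *Almost surely, for every $i$ with $\zeta_i<\infty$ there is $j\ne i$ such that $M_j(\zeta_i)\ge|X_j-X_i|$.*

The second lemma controls the large trees. Its bounds do not involve $N$.

**Lemma 3.2.** *Suppose that all $M_i^0\le1$, and let $Q$ be a set of diameter at most $R\le1$. Put $n_{Q,R}(u)=|\{i:X_i\in Q,\ M_i(u)\ge2R\}|$. Then, for $y,L>0$,*

$$
\mathbb P\Big(\max_{X_i\in Q}\ \sup_{u\le1}M_i(u)\ge y\Big)\le Ce^{-y/C}, \tag{3.1}
$$

$$
\mathbb P\Big(\sup_{1/2\le u\le1}n_{Q,R}(u)\ge L\Big)\le(2/R)^Ce^{-L^2/C}. \tag{3.2}
$$

The third lemma provides deaths. Let $H$ be a set of $m$ trees other than $i$. We say that $i$ is *$\varepsilon$-exposed to $H$* at time $u$ if $0<M_i(u)\le\varepsilon$ and

$$
M_j(u)\ge\varepsilon/2,\qquad|X_j-X_i|\le M_j(u)+2\sqrt{\varepsilon M_j(u)}\qquad\text{for all }j\in H.
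$$

Given the size conditions, the last inequality holds whenever $Z_j$ meets $Z_i$. A tree is *$\varepsilon$-exposed* if it is $\varepsilon$-exposed to some $H$.

**Lemma 3.3.** *Let $L\ge1$ and let $\rho\le\rho'$ be stopping times. Suppose that, on an event in $\mathcal F_\rho$, tree $i$ is $\varepsilon$-exposed at time $\rho$ to an $\mathcal F_\rho$-measurable set $H$. Put $R_j=M_j(\rho)$, and suppose also that for $j\in H$*

$$
b_j(u)\ge-L\sqrt{R_j/\varepsilon}\quad\text{whenever }\rho\le u<\rho'\text{ and }R_j/2\le M_j(u)\le36R_j. \tag{3.3}
$$

*Then, on this event, with conditional probability at least $e^{-CL}$ given $\mathcal F_\rho$, we have $\zeta_i\wedge\rho'\le\rho+\varepsilon$ and $M_i\le2\varepsilon$ on $[\rho,\zeta_i\wedge\rho']$.*

The exponent is quadratic in $L$ in (3.2), but only linear in Lemma 3.3. This difference makes the induction over scales work.

## 4 Self-thinning

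### 4.1 Arbitrary initial patterns

**Theorem 4.1 (Universal density bound).** *For every $p\ge1$ there is $C_p<\infty$ such that, for every finite initial pattern, every $x\in\mathbb R^d$ and every $t$ with $\max_iM_i^0\le t\le K$,*

$$
\mathbb E\big[N(t,B_x[t])^p\big]\le C_p .
$$

**Remark 4.1.** The theorem is false for the deterministic GI-process, $\sigma=0$. Plant $N$ trees of equal radius at the vertices of a regular polygon inscribed in the unit circle. By symmetry the radii remain equal. Their common drift is positive when they are small enough, since the zones are then disjoint. So all $N$ trees live forever.

### 4.2 Uniformly planted stands

Now let $W$ be a cube. As in [4], let $X_1,\dots,X_N$ be independent and uniform on $W$, and independent of the Brownian motions. Zones may extend beyond $W$. Fix $\kappa\ge1$, put

$$
t_0=\kappa\,\big(\nu(W)/N\big)^{1/d},
$$

and assume that all $M_i^0\le t_0$. In this subsection and its proofs, constants may also depend on $\kappa$. They do not depend on $N$, $W$, $K$ or $t$.

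**Theorem 4.2 (No large gaps).** *Let $\Gamma_x(t)=\min_{i\in\Omega(t)}|X_i-x|$. For $p\ge1$, $x\in W$ and $t_0\le t\le K$,*

$$
\mathbb E\big[\Gamma_x(t)^p\big]\le C_p\,t^p .
$$

**Theorem 4.3 (Self-thinning).** *Let $t_0\le t\le\min\{K,\nu(W)^{1/d}\}$. For every $q\ge0$,*

$$
C_q^{-1}\,t^{q-d}\ \le\ \frac1{\nu(W)}\,\mathbb E\sum_{i\in\Omega(t)}M_i(t)^q\ \le\ C_q\,t^{q-d}. \tag{4.1}
$$

*Moreover, for every $p\ge1$, both $t^dN(t)/\nu(W)$ and its reciprocal have $p$th moment at most $C_p$.*

Taking $q=0$ and $q=3$ gives the law of [15].

**Corollary 4.1.** *Let $d=2$. Let $\Lambda(t)=\mathbb E[N(t)]/\nu(W)$ be the stand density and $w(t)=\mathbb E\big[\sum_iM_i(t)^3\big]/\mathbb E[N(t)]$ the mean tree volume. For $t$ as in Theorem 4.3,*

$$
C^{-1}\Lambda(t)^{-3/2}\le w(t)\le C\,\Lambda(t)^{-3/2}.
$$

## 5 Discussion

The exponents in (4.1) depend neither on the strength of competition nor on the noise level, and the planting density enters only through the time $t_0$ at which the law sets in. The case $q=d$ says that the expected crown area per unit ground area stays between two constants. The value $3/2$ also uses the convention that volume is the cube of the radius. If mass is the $q$th power of the radius, the exponent in the plane is $q/2$.

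The result also bears on inference. The expected number of survivors in a cohort decays like $t^{-d}$ over a range of ages that can be arbitrarily long. Competitive mortality therefore cannot be absorbed into the constant death rate of [4].

We have determined orders of magnitude only. We have not shown that $t^d\,\mathbb E[N(t)]/\nu(W)$ has a limit, or that the rescaled stand converges to a unique self-similar marked point process. Nor do we determine the thinning rate for $t\gg K$, or treat stands with continuing immigration.

## Appendix: Proofs

### A.1 Standard facts

For (F1) and (F2) see [7, Chapter VI] and [11, Chapters IX and XI]. Fact (F3) follows from the Cameron–Martin formula [9, Section 3].

**(F1)** Suppose that two processes have diffusion coefficient $\sigma\sqrt{\cdot}$ and the same driving Brownian motion, and that their starting points are ordered. If their adapted drifts are ordered in the same way up to a stopping time, then so are the processes.

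**(F2)** A CIR-process with $2\lambda\ge\sigma^2$ and a positive starting point never reaches $0$. A process with diffusion coefficient $\sigma\sqrt{\cdot}$ and constant drift below $\sigma^2/2$, started at $1$, has positive probability of reaching $0$ before time $1$ and before reaching $2$.

**(F3)** Let $\mathsf B$ be a Brownian motion and let $g$ be piecewise linear with $g(0)=0$. On any interval $[0,v]$,

$$
\mathbb P(\|\mathsf B-g\|_\infty\le\eta)\ge e^{-\frac12\int_0^vg'^2}\,\mathbb P(\|\mathsf B\|_\infty\le\eta).
$$

**(F4)** Let $V\ge0$ be an Itô process with drift at most $C_0$ and $d\langle V\rangle\le C_0V\,du$. Then

$$
\mathbb P\Big(\sup_{u\le1}V(u)\ge v\Big)\le\exp\Big(1+\frac{V(0)}{C_0}-\frac v{2C_0}\Big).
$$

Indeed, by Itô's formula $\exp\{V(u)/(C_0(1+u))-u\}$ is a supermartingale.

### A.2 Proofs of the lemmas

**Proof of Lemma 3.1.** Suppose there is no such $j$. By continuity, $Z_i$ is disjoint from all other zones on $[q,\zeta_i)$ for some rational $q<\zeta_i$. By pathwise uniqueness, $M_i$ agrees on this interval with the CIR-process driven by $W_i$ and started from $M_i(q)$ at time $q$. By (F2), almost surely none of these countably many processes reaches $0$. ∎

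**Proof of Lemma 3.2.** Let $G$ vanish on $(-\infty,1]$, equal $1$ on $[2,\infty)$, and have derivative proportional to $(y-1)^3(2-y)^3$ on $[1,2]$. Put $f(y)=\int_0^yG$. Then

$$
G'\le CG^{2/3},\qquad|G''|\le C(G')^{2/3},\qquad yG(y)^2\le Cf(y).
$$

We use two elementary observations. First, for $g\ge0$ and $A,r>0$,

$$
Ag^{2/3}-rg\le A^3r^{-2}. \tag{A.1}
$$

Second, if $|X_i-X_j|\le r\le M_i\wedge M_j$, then $Z_i\cap Z_j$ contains a ball of radius $r/2$, and so

$$
\nu(Z_i\cap Z_j)/\nu(Z_i)\ge(r/2M_i)^d. \tag{A.2}
$$

*Proof of (3.1).* Let $V=\sum_{X_i\in Q}f(M_i)$, so that $V(0)=0$. Rank the trees in $Q$ with radius above $1$ by decreasing radius. By (A.2), the tree $i$ of rank $r$ has $S_i\ge2^{-d}(r-1)$. Its contribution to the drift of $V$ is at most

$$
G(M_i)\big(\lambda-c2^{-d}(r-1)\big)+CG(M_i)^{2/3}\le Cr^{-2},
$$

by (A.1) for large $r$ and by boundedness for the remaining $r$. The drift of $V$ is therefore at most $C$. Also $d\langle V\rangle=\sigma^2\sum M_iG(M_i)^2du\le CV\,du$. Since $V\ge M_i-2$ for every tree in $Q$, (F4) gives (3.1).

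*Proof of (3.2).* Fix $u_0\in[1/2,1]$ and $\beta\ge1$. Put

$$
\ell(u)=R+2(u_0-u)_+,\qquad y_i=M_i/\ell,\qquad Y=\sum_{X_i\in Q}G(y_i),
$$

and let $n\ge Y$ be the number of trees in $Q$ with $y_i>1$. Since $\ell(0)\ge1$, we have $Y(0)=0$. By (A.2) with $r=\ell$, every tree in $Q$ with $1<y_i<2$ has $S_i\ge4^{-d}(n-1)$.

By Itô's formula the drift of $e^{\beta Y}$ is $\beta\ell^{-1}e^{\beta Y}\Sigma$, where, summing over these trees,

$$
\begin{aligned}
\Sigma&=\sum_i\Big[G'(y_i)(b_i-y_i\ell')+\frac{\sigma^2y_i}2\big(G''(y_i)+\beta G'(y_i)^2\big)\Big]\\
&\le\sum_i\Big[G'(y_i)\big(C\beta-c4^{-d}n\big)+CG'(y_i)^{2/3}\Big].
\end{aligned}
$$

Choose a large constant $C_1$. If $n\ge C_1\beta$, then (A.1) gives $\Sigma\le Cn\cdot n^{-2}\le C/\beta$. If $n<C_1\beta$, then $\Sigma\le C\beta^2$ and $Y\le C_1\beta$. With $A=\beta^3e^{C_1\beta^2}$, it follows that

$$
\big(e^{\beta Y(u)}+A\big)\exp\Big(-C\int_0^u\frac{dv}{\ell(v)}\Big)
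$$

is a supermartingale.

We have $\int_0^{u_0+R}dv/\ell\le1+\frac12\log(3/R)$, and $Y\ge n_{Q,R}$ on $[u_0,u_0+R]$. Hence

$$
\mathbb P\Big(\sup_{[u_0,u_0+R]}n_{Q,R}\ge L\Big)\le(2/R)^C(1+A)e^{-\beta L}.
$$

For $L\ge2C_1$, take $\beta=L/(2C_1)$ and cover $[1/2,1]$ by at most $2/R$ such intervals. For smaller $L$, (3.2) holds after increasing $C$. ∎

**Proof of Lemma 3.3.** The statement does not involve $K$, so by scaling we may take $\varepsilon=1$. Shift time so that $\rho=0$. Let $\theta=1/(C_2L)$, where $C_2\ge3$ is a large constant. For a living tree,

$$
d\sqrt{M_j}=\frac{b_j-\sigma^2/4}{2\sqrt{M_j}}\,du+\frac\sigma2\,dW_j. \tag{A.3}
$$

*The neighbours overgrow tree $i$.* Let $j\in H$. Before $\rho'$, and while $R_j/2\le M_j\le36R_j$, the drift in (A.3) has absolute value at most $CL$. This follows from (3.3), $b_j\le\lambda$ and $R_j\ge1/2$. For $C_2$ large, its integral over a time $3\theta$ is thus at most $1/20$ in absolute value.

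Let $g(u)=3\min(u/\theta,1)$, and let $E_j$ be the event that $|\frac\sigma2W_j-g|\le1/20$ on $[0,3\theta]$. By (F3), $\mathbb P(E_j)\ge e^{-CL}$. On $E_j$ we have

$$
\big|\sqrt{M_j}-\sqrt{R_j}-g\big|\le1/10
$$

up to time $\rho'\wedge3\theta$, because this inequality itself keeps $M_j$ inside $(R_j/2,36R_j)$. For $\theta\le u\le\rho'\wedge3\theta$ it gives $M_j\ge R_j+2\sqrt{R_j}+2$, and hence $Z_j\supset B_{X_i}[2]$.

*Tree $i$ dies.* Let $\bar M$ start at $1$ and be driven by $W_i$, with diffusion coefficient $\sigma\sqrt{\bar M}$. Give it drift $\lambda$ before time $\theta$ and drift $\lambda-cm$ afterwards. Let $E_i$ be the event that $\bar M$ reaches $0$ by time $3\theta$ without having reached $2$. We bound $\mathbb P(E_i)$ in three steps.

1. With probability at least $1/C$, $\bar M$ stays in $[1/2,3/2]$ on $[0,\theta]$.
2. Suppose next that $\frac\sigma2(W_i(\theta+v)-W_i(\theta))$ stays within $1/20$ of $-2v/\theta$ for $0\le v\le\theta$. This has probability at least $e^{-CL}$. While $\bar M\ge\theta$, the drift of $\sqrt{\bar M}$ contributes at most $\lambda\sqrt\theta/2\le1/20$ during this step. So $\bar M$ reaches the level $\theta$ by time $2\theta$, without reaching $2$.
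3. By (2.2), (F2) and scaling, from the level $\theta$ it reaches $0$ within time $\theta$, and before reaching $2\theta$, with probability at least $1/C$.

The strong Markov property gives $\mathbb P(E_i)\ge e^{-CL}$.

The events $E_i$ and $E_j$, $j\in H$, involve different Brownian motions, so all of them occur with probability at least $e^{-CL}$. We always have $b_i\le\lambda$, and $b_i\le\lambda-cm$ when $M_i\le2$ and the zones of $H$ all contain $B_{X_i}[2]$. By (F1), on the intersection of these events $M_i\le\bar M$ until $\zeta_i\wedge\rho'$. Therefore $\zeta_i\wedge\rho'\le3\theta\le1$, and $M_i\le2$ until then. ∎

### A.3 Proof of Theorem 4.1

By translation and scaling we may assume that $x=0$, $t=1$, $K\ge1$ and all $M_i^0\le1$. For $R=2^{-j}$, $j\ge0$, let $\mathcal Q_R$ be the partition of $\mathbb R^d$ into half-open lattice cubes of diameter $R$. These partitions are nested.

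Let $k_0$ be an integer. It will be assumed larger than a constant depending only on $d,\lambda,c,\sigma$.

*A stopping time.* Let $T$ be the first time $u\ge1/2$ at which, for some integer $k\ge k_0$, one of the following occurs:

- **(i)** a tree with $|X_i|\le2^k$ has $M_i(u)\ge k^2$;
- **(ii)** $n_{Q,R}(u)\ge k^{2/3}$ for some dyadic $R\in[2^{-k},1]$ and some $Q\in\mathcal Q_R$ meeting $B_0[2^k]$.

Lemma 3.2 and a union bound give

$$
\mathbb P(T\le1)\le\sum_{k\ge k_0}2^{Ck}e^{-k^{4/3}/C}. \tag{A.4}
$$

*The induction.* Put $\delta_k=2^{-k}$, $s_k=\frac12+2^{-k/2}$ and $J_k=[s_{k+1},s_k]$. The length of $J_k$ is $\tau_k=(1-2^{-1/2})2^{-k/2}$. Define two events:

- $A_k$: every cube of $\mathcal Q_{\delta_k}$ meeting $B_0[2^k]$ contains at most $k$ living trees at time $s_k$.
- $A_k'$: every tree with $|X_i|\le2^k+\delta_k$ that is alive at time $s_k$ has $M_i\ge\delta_k/4$ on a subset of $J_k$ of measure at least $\tau_k/32$.

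Before $T$, a cube as in $A_k$ contains at most $8^d(k+3)^{2/3}$ trees of radius at least $\delta_k/4$. This is (ii) with index $k+3$ and $R=\delta_k/8$. Integrating over $J_k$, and using $32\cdot8^d(k+3)^{2/3}\le k$, we get

$$
A_k'\cap\{T>1\}\subset A_k .
$$

We shall prove that, for $k\ge k_0$,

$$
\mathbb P\big((A_{k+1}\cap\{T>1\})\setminus A_k'\big)\le2e^{-k^2}. \tag{A.5}
$$

The event $A_k$ always holds when $k\ge N$. Descending from there to $k_0$, we obtain from (A.4) and (A.5) that, for all large $k_0$,

$$
\mathbb P(A_{k_0}\cap A_{k_0}')\ge1-e^{-k_0^{5/4}}. \tag{A.6}
$$

On $A_{k_0}$ we have $N(1,B_0[1])\le Ck_02^{dk_0}$. Thus (A.6) bounds every moment of $N(1,B_0[1])$, which proves the theorem.

It remains to prove (A.5). Fix $k\ge k_0$ and write $\delta=\delta_k$, $\tau=\tau_k$ and $T_k=T\wedge s_k$. We work on the event $A_{k+1}\in\mathcal F_{s_{k+1}}$ and at times in $[s_{k+1},T_k)$.

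*Step 1: bounds on the competition.* Call tree $l$ *local* if $|X_l|\le2^{k+1}$. By (i), local trees have radius below $(k+1)^2$. All other trees have $M_l\le|X_l|/10$, so their zones miss the ball $B^*=B_0[\frac32\,2^k]$. On $A_{k+1}$, a ball of radius $r$ contains at most $Ck(1+r/\delta)^d$ living local trees.

Let $h\ge k$ be an integer, and put $\varepsilon=2^{-h}$ and $a=2d+1$. Consider a tree $j$ with $Z_j\subset B^*$ and $M_j\ge\varepsilon/4$. We split $S_j$ according to the radius of the competitor $l$.

- Competitors with $M_l<\varepsilon/h$ lie within distance $2M_j$ of $X_j$. Together they contribute at most
$$
Ck(1+2M_j/\delta)^d\big(\varepsilon/(hM_j)\big)^d\le Ckh^{-d}\le C .
$$
- Let $R$ be dyadic with $\varepsilon/(4h)\le R\le1$, so that $R\ge2^{-2h}$. The trees with $2R\le M_l<4R$ that cover a given point of $B^*$ lie in at most $C$ cubes of $\mathcal Q_R$. By (ii) with index $2h$, they contribute at most $Ch^{2/3}$.
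- The trees with $M_l\ge4$ that cover a given point of $B^*$ lie in at most $Ck^{2d}$ cubes of $\mathcal Q_1$. They contribute at most $Ck^{2d}h^{2/3}$.

The second item involves at most $Ch$ values of $R$, so $S_j\le Ch^{2d+2/3}$. Since $b_j\ge-\lambda M_j-cS_j$, for large $k_0$ we obtain

$$
S_j\le h^a,\qquad b_j\ge-h^a. \tag{A.7}
$$

Call tree $l$ *big* if $M_l\ge h^{4a+2}\varepsilon$. Trees that are not big involve only the first item and $C\log h$ values of $R$ in the second. Hence

$$
\text{the trees that are not big contribute at most }Ch^{2/3}\log h\le h^{3/4}\text{ to }S_j. \tag{A.8}
$$

*Step 2: an exposed tree has a chance to die.* Let $|X_i|\le2^k+1$, and let $\rho$ be a stopping time. We claim that, on the event that $s_{k+1}\le\rho<T_k$ and $i$ is $\varepsilon$-exposed at $\rho$,

$$
\mathbb P\big(\zeta_i\wedge T_k\le\rho+3\varepsilon\mid\mathcal F_\rho\big)\ge e^{-Ch^{3/4}}. \tag{A.9}
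$$

First note that if $i$ is $\varepsilon$-exposed or $2\varepsilon$-exposed to a set containing $j$, then $|X_j-X_i|\le2M_j+1$. This forces $j$ to be local, and then $|X_j|\le2^k+2+2(k+1)^2$. So $Z_j\subset B^*$ until $T_k$, and Step 1 applies to $j$ whenever $M_j\ge\varepsilon/4$.

Let $H$ be the first set, in a fixed ordering, to which $i$ is exposed at $\rho$. Let $\rho^*$ be the first time $u\ge\rho$ at which the zones of at least $m$ big trees meet $B_{X_i}[h^{2a+1}\varepsilon]$. We check (3.3) with $\rho'=\rho^*\wedge T_k$ and $L=Ch^{3/4}$.

- If $R_j\ge h^{2a}\varepsilon$, then (A.7) gives $b_j\ge-\sqrt{R_j/\varepsilon}$.
- If $R_j<h^{2a}\varepsilon$ and $M_j\le36R_j$, then $M_j\le1\le K$ and $Z_j\subset B_{X_i}[39h^{2a}\varepsilon]$. Before $\rho^*$, fewer than $m$ big zones meet this ball. By (A.8), $b_j\ge-c(h^{3/4}+m)$.

By Lemma 3.3, with conditional probability at least $e^{-Ch^{3/4}}$ we have $\zeta_i\wedge T_k\wedge\rho^*\le\rho+\varepsilon$, with $M_i\le2\varepsilon$ until that time.

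Suppose this happens and $\rho^*<\zeta_i\wedge T_k$. At time $\rho^*$ there are $m$ big trees $j$, necessarily different from $i$, with

$$
|X_j-X_i|\le M_j+h^{2a+1}\varepsilon\le M_j+\sqrt{\varepsilon M_j}.
$$

So $i$ is $2\varepsilon$-exposed to them. By (A.7), they satisfy (3.3) from $\rho^*$ until $T_k$, with $2\varepsilon$ in place of $\varepsilon$ and with $L=1$. A second application of Lemma 3.3 gives $\zeta_i\wedge T_k\le\rho^*+2\varepsilon$ with conditional probability at least $1/C$. This proves (A.9).

*Step 3: exposure is brief.* Let $O_{i,h}$ be the total time in $[s_{k+1},T_k)$ during which $i$ is $2^{-h}$-exposed. Let $\rho_1$ be the first exposure time from $s_{k+1}$ on, and $\rho_{q+1}$ the first from $\rho_q+3\varepsilon$ on. Exposure is a closed condition as long as $i$ lives, so it holds at each of these times that is finite.

If $O_{i,h}>3\varepsilon q$, then $\rho_{q+1}<\zeta_i\wedge T_k$. By (A.9), this has conditional probability at most $\exp(-qe^{-Ch^{3/4}})$ given $\mathcal F_{s_{k+1}}$. Take $q=\lceil2^{h/4}\rceil$. Sum over $h\ge k$ and over the at most $2^{Ck}$ local trees alive at $s_{k+1}$. We find that, outside an event of probability at most $e^{-k^2}$,

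$$
O_{i,h}\le6\cdot2^{-3h/4}\qquad\text{for all }h\ge k\text{ and all }i\text{ with }|X_i|\le2^k+1. \tag{A.10}
$$

*Step 4: small survivors are rarely suppressed.* Assume (A.10) and $T>1$. Let $i$ be alive at $s_k$, with $|X_i|\le2^k+\delta$, and put

$$
S_i^*=S_i\,\mathbf 1\{S_i>m-1,\ M_i<\delta\}.
$$

When $S_i^*>0$, some point of $Z_i$ lies in $m$ other zones. Let $l$ be the smallest of these $m+1$ trees, possibly $i$ itself, and define $h\ge k$ by $2^{-h-1}<M_l\le2^{-h}$. Then $l$ is $2^{-h}$-exposed to the other $m$ trees, and $|X_l-X_i|\le2\delta$. Since $M_i\ge M_l$, (A.7) gives $S_i\le h^a$.

At most $Ck$ trees alive at $s_{k+1}$ lie within $2\delta$ of $X_i$. Hence, for large $k_0$,

$$
2c\int_{J_k}S_i^*\,du\le Ck\sum_{h\ge k}h^a2^{-3h/4}\le\frac{\sigma^2\tau}{32}. \tag{A.11}
$$

*Step 5: survivors grow.* Let $\phi(y)=(\delta-y)_+^2/\delta$. Its derivative is Lipschitz, so Itô's formula applies. When $z=M_i/\delta\in(0,1)$, (2.2) gives

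$$
b_i\ge\lambda-\lambda\delta-c(m-1)-cS_i^*\ge\sigma^2/4-cS_i^* .
$$

The drift of $\phi(M_i)$ is then

$$
-2(1-z)b_i+\sigma^2z\le\sigma^2(3z-1)/2+2cS_i^* ,
$$

and for $z\ge1$ it vanishes. In all cases, while $i$ lives, the drift is at most

$$
-\sigma^2/8+2\sigma^2\mathbf 1\{M_i\ge\delta/4\}+2cS_i^*.
$$

The martingale part of $\phi(M_i)$ has quadratic variation at most $4\sigma^2\delta\tau$ over $J_k$. Its increment over $J_k$ therefore exceeds $\sigma^2\tau/32$ with conditional probability at most $\exp(-2^{k/2}/C)$. Outside an event of probability at most $e^{-k^2}$, this happens for no local tree alive at $s_{k+1}$.

Since $0\le\phi\le\delta$ on $[0,\infty)$, integration over $J_k$ and (A.11) now give, for each tree $i$ as in Step 4,

$$
-\delta\le-\frac{\sigma^2\tau}8+2\sigma^2\int_{J_k}\mathbf 1\{M_i\ge\delta/4\}\,du+2c\int_{J_k}S_i^*\,du+\frac{\sigma^2\tau}{32}.
$$

Both $\delta$ and the middle expression in (A.11) are $o(\tau)$ as $k\to\infty$, so for large $k_0$ their sum is at most $\sigma^2\tau/32$. The time spent with $M_i\ge\delta/4$ is then at least $\frac12(\frac18-\frac1{16})\tau=\tau/32$. Thus $A_k'$ holds, and (A.5) follows. ∎

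### A.4 Proof of Theorem 4.2

The preceding results apply conditionally on the locations. Translate so that $x=0$.

*A chain of successors.* Let $I(0)$ be the tree nearest to $0$. When the current tree $i$ dies, replace it by the tree $j\ne i$ of least index with $M_j(\zeta_i)\ge|X_j-X_i|$. This tree exists by Lemma 3.1, and it is alive. We obtain an adapted right-continuous process $I(u)\in\Omega(u)$ with finitely many jumps. Put

$$
\hat M(u)=M_{I(u)}(u),\qquad D(u)=\max_{v\le u}|X_{I(v)}| .
$$

Then $\Gamma_0\le D\le\operatorname{diam}W$. At each replacement, $\hat M$ jumps upwards from $0$ by at least the distance moved by $X_I$.

*The environment of the chain.* Fix $t\in[t_0,K]$ and rescale so that $t=1$. Put $s=1/2$ if originally $t\ge2t_0$, and $s=0$ otherwise. The variables $N(s,B_z[1])$ have bounded moments of all orders, uniformly in $z$. For $s=1/2$ this follows from Theorem 4.1. For $s=0$ they are binomial with bounded mean.

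Let $\gamma=1/(2d+2)$ and

$$
\Xi=1+\max_j\sup_{u\le1}\frac{M_j(u)}{(1+|X_j|)^\gamma}+\sup_z\frac{N(s,B_z[1])}{(1+|z|)^\gamma}.
$$

For $p>d/\gamma$, summing $p$th moments over the cubes of $\mathcal Q_1$ and using (3.1) gives $\mathbb E[\Xi^p]\le C_p$. The same bound then holds for all $p$.

Let $u\in[s,1]$, $i\in\Omega(u)$ and $y=1+|X_i|$. A competitor of $i$ at distance $r$ satisfies $r\le\Xi y^\gamma+\Xi(y+r)^\gamma$, which implies $r\le4\Xi^2y^\gamma$. Counting the living trees within this distance gives

$$
M_i(u)+S_i(u)\le C\,\Xi^{2d+2}(1+|X_i|)^{1/2}. \tag{A.12}
$$

*A recursion.* The sum of the jumps of $\hat M$ in $(s,1]$ equals

$$
\hat M(1)-\hat M(s)-\int_s^1b_{I(u)}(u)\,du-U,\qquad U=\sigma\sum_j\int_s^1\mathbf 1\{I(u-)=j\}\sqrt{M_j}\,dW_j .
$$

This sum bounds $D(1)-D(s)$. Since $-b_i\le\lambda M_i+cS_i$, (A.12) yields

$$
D(1)\le D(s)+C\Psi+|U|,\qquad\Psi=\Xi^{2d+2}(1+D(1))^{1/2}.
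$$

The quadratic variation associated with $U$ is at most $C\Psi\le C\Psi^2$. The Burkholder–Davis–Gundy inequality gives $\|U\|_p\le C_p\|\Psi\|_p$, where $\|\cdot\|_p$ is the $L^p$-norm. For every $\eta>0$ we have $\Psi\le\eta(1+D(1))+\eta^{-1}\Xi^{4d+4}$. Choosing $\eta$ small gives

$$
\|D(1)\|_p\le\|D(s)\|_p+\tfrac14\|D(1)\|_p+C_p .
$$

As $D$ is bounded, we may rearrange. In the original units, and for $t\le K$, this reads

$$
\|D(t)\|_p\le\begin{cases}\frac43\|D(t/2)\|_p+C_pt,&t\ge2t_0,\\[2pt]\frac43\|D(0)\|_p+C_pt,&t_0\le t<2t_0.\end{cases}
$$

Uniform planting gives $\mathbb P(D(0)>r)\le\exp\{-Nr^d/(C\nu(W))\}$, so $\|D(0)\|_p\le C_pt_0$. The function $\psi(t)=\|D(t)\|_p/t$ is thus bounded for $t_0\le t<2t_0$, and satisfies $\psi(t)\le\frac23\psi(t/2)+C_p$ afterwards. Hence $\psi\le C_p$ on $[t_0,K]$. ∎

### A.5 Proof of Theorem 4.3

*Upper bounds.* Since $t\le\nu(W)^{1/d}$, we can cover $W$ by at most $C\nu(W)t^{-d}$ sets $Q$ of diameter at most $t$. The living trees in $Q$ contribute at most $N(t,Q)\max_{X_i\in Q}M_i(t)^q$ to the sum in (4.1). By Theorem 4.1, the rescaled form of (3.1) and the Cauchy–Schwarz inequality, this has mean at most $C_qt^q$. The upper bound in (4.1) follows. The same covering and Minkowski's inequality bound the moments of $t^dN(t)/\nu(W)$.

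*The reciprocal.* By Lemma 3.1, $N(t)\ge1$. Define $r$ by $N(t)\nu(B_0[r])=\nu(W)/2$. Then $\Gamma_x(t)\ge r$ on at least half of $W$, so

$$
r^{dp}\le\frac2{\nu(W)}\int_W\Gamma_x(t)^{dp}\,dx .
$$

Theorem 4.2 gives $\mathbb E[(\nu(W)/N(t))^p]\le C_pt^{dp}$.

*The lower bound in (4.1).* We show that, for every $x\in W$,

$$
\mathbb P\big(\text{some tree has }|X_i-x|\le Ct\text{ and }M_i(t)\ge t/C\big)\ge1/C. \tag{A.13}
$$

Integrating (A.13) over $x\in W$ shows that the expected number of trees with radius at least $t/C$ is at least $\nu(W)t^{-d}/C$. This gives the lower bound for every $q\ge0$.

To prove (A.13), take $x=0$, rescale so that $t=1$, and keep the notation of Section A.4. By (A.6) and the moment bounds for $D(1)$ and $\Xi$, there are constants $k$ and $\xi$ such that

$$
\mathbb P\big(A_k'\cap\{D(1)\le2^k\}\cap\{\Xi\le\xi\}\big)\ge1/2 .
$$

On this event the tree $I(1)$ has had radius at least $\eta=\delta_k/4$ at some time in $[1/2,1]$.

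Let $\rho$ be the first time $u\ge1/2$ at which a tree in $B_0[2^k]$ has radius at least $\eta$, and let $i$ be the least index of such a tree. Let $F\in\mathcal F_\rho$ be the event that $\rho\le1$ and

$$
M_j(\rho)\le\xi(1+|X_j|)^\gamma\ \text{ for all }j,\qquad N(\rho,B_z[1])\le\xi(1+|z|)^\gamma\ \text{ for all }z .
$$

Then $\mathbb P(F)\ge1/2$. On $F$ we have $\eta\le M_i(\rho)\le y_0/2$, where $y_0=2\xi(1+2^k)^\gamma$.

Condition on $\mathcal F_\rho$ and assume that $F$ holds. For each living $j\ne i$, let $\bar M_j$ start from $M_j(\rho)$ and solve $d\bar M_j=\lambda\,du+\sigma\sqrt{\bar M_j}\,dW_j$. By (F1), $M_j\le\bar M_j$. Let $n^*$ be the number of these $j$ for which

$$
\sup_{[\rho,\rho+1]}\bar M_j\ge|X_j-X_i|-y_0 .
$$

By (F4), tree $j$ is counted with probability at most $Ce^{-|X_j|/C}$. The bound on $N(\rho,\cdot)$ then shows that $n^*$ has mean at most a constant $C_3$. So $n^*\le2C_3$ with probability at least $1/2$.

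Now condition also on the increments after $\rho$ of all $W_j$ with $j\ne i$. These determine $n^*$, and $W_i$ remains a Brownian motion. If $n^*\le2C_3$, then $S_i\le2C_3$ on $[\rho,\rho+1]$ for as long as $0<M_i\le y_0$. By (A.3), $\sqrt{M_i}$ is then a multiple of a Brownian motion plus a drift bounded by a constant, until $M_i$ leaves $(\eta/2,y_0)$.

Without the drift, the probability of no exit within unit time is at least $1/C$, uniformly over starting points in $[\eta,y_0/2]$. The Girsanov density that removes the stopped drift has second moment at most $C$. By the Cauchy–Schwarz inequality, the probability of no exit is therefore at least $1/C$ also with the drift. On that event $M_i(1)\ge\eta/2$, which proves (A.13). ∎

## References

[1] F. R. Adler. A model of self-thinning through local competition. *Proc. Natl. Acad. Sci. USA* 93 (1996), 9980–9984.

[2] C. Barnes, L. Mytnik and Z. Sun. On the coming down from infinity of coalescing Brownian motions. *Ann. Probab.* 52 (2024).

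[3] F. Campillo and M. Joannides. A spatially explicit Markovian individual-based model for terrestrial plant dynamics. arXiv:0904.3632 (2009).

[4] O. Cronie. Likelihood inference for a functional marked point process with Cox-Ingersoll-Ross process marks. arXiv:1210.2071 (2012).

[5] O. Cronie and A. Särkkä. Some edge correction methods for marked spatio-temporal point process models. *Comput. Statist. Data Anal.* 55 (2011), 2209–2220.

[6] C. Grilletta, T. Anfodillo, G. Pasqualotto, S. Suweis, A. Rinaldo, A. Maritan and D. Bernardi. A multiscale theory based on metabolic scaling connects forest dynamics to tree-size distributions. arXiv:2608.11918 (2026).

[7] N. Ikeda and S. Watanabe. *Stochastic Differential Equations and Diffusion Processes*, 2nd ed. North-Holland, 1989.

[8] R. V. Kohn and F. Otto. Upper bounds on coarsening rates. *Comm. Math. Phys.* 229 (2002), 375–395.

[9] W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19 (2001), 533–597.

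[10] E. Renshaw and A. Särkkä. Gibbs point processes for studying the development of spatial-temporal stochastic processes. *Comput. Statist. Data Anal.* 36 (2001), 85–105.

[11] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[12] J. Reynolds and E. D. Ford. Improving competition representation in theoretical models of self-thinning: a critical review. *J. Ecol.* 93 (2005), 362–372.

[13] A. Särkkä and E. Renshaw. The analysis of marked point patterns evolving through space and time. *Comput. Statist. Data Anal.* 51 (2006), 1698–1718.

[14] D. Triadis, R. McKibbin and B. Baeumer. The self-thinning rule and plant population modelling with resource constraints. *ANZIAM J.* 58 (2018), M365–M378.

[15] K. Yoda, T. Kira, H. Ogawa and K. Hozumi. Self-thinning in overcrowded pure stands under cultivated and natural conditions. *J. Biol. Osaka City Univ.* 14 (1963), 107–129.
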